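# A BERNSTEIN–VON MISES THEOREM IN MEASURE FOR UNIVERSAL DISCRETE PRIORS

Claude

*Autonomous unpublished manuscript*

Suppose that the points of an effectively listed dense set of parameters are given prior weights $2^{-K}$, where $K$ is Kolmogorov complexity, or any other universal weights. What is the large sample posterior? Let the true parameter be drawn from any computable prior $\Pi$, in an experiment that is continuous and consistently estimable at computable rates. We show that the universal posterior and the $\Pi$-posterior then agree in probability at every computable resolution, and we find the exact asymptotic ratio of the marginal densities. In regular identifiable models this gives asymptotic normality, and Schwarz's formula with a convergent remainder, for every universal machine and on every smooth computable submodel. The averaging over the true parameter cannot be dropped: a universal prior on the rationals is locally uniform in measure, but at almost no fixed point.

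*Key words and phrases.* Discrete prior distributions, local uniformity, algorithmic probability, merging of opinions, Schwarz criterion.

## 1. Introduction.

Suppose that $(\Theta,\rho)$ is a metric space with a dense subset $D=\{q_1,q_2,\dots\}$, and that $\rho(q_i,q_j)$ is computable from $i,j$. The rationals in the line are the first example. Nonnegative weights $m(i)$ are *lower semicomputable* if one algorithm approximates all of them from below. They are *universal* if they are lower semicomputable and summable, and every other such sequence is at most a constant multiple of $m$. The weights $2^{-K(i)}$, where $K$ is prefix complexity, are universal. So are the output probabilities of a universal prefix machine [Li and Vitányi (2008), Chapter 4]. Fix universal weights and put
$$U=\sum_i m(i)\,\delta_{q_i},\qquad \tau_n=\sum_{i>n}m(i).$$
We call $U$ a *universal prior*. Such priors are the ideal behind inference by shortest description [Solomonoff (1978), Barron and Cover (1991), Vitányi and Li (2000) and Hutter (2007)].

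Does a universal prior give the usual large sample inferences? Hartigan (1996) considered an observation from $N(\theta,\sigma^2)$, with $\theta$ fixed and $\sigma\to0$. He proved that the posterior from a prior $P$ has the usual normal limit exactly when $P$ satisfies a tail condition and is *locally uniform* at $\theta$:
$$\frac{P(\theta+a\sigma,\ \theta+b\sigma]}{P(\theta,\ \theta+\sigma)}\to b-a\qquad\text{for all }a<b.\tag{1}$$
He then built discrete priors that mimic description length methods, and verified (1) for them at $0$. A universal prior has no such explicit form. Its weights are determined only up to bounded factors, and bounded factors can destroy (1).

We show that $U$ nevertheless reproduces the inferences of every computable prior. Let $\boldsymbol\theta\sim\Pi$, where $\Pi$ is computable, or just absolutely continuous with respect to a computable distribution. Let the data $X_n$ given $\boldsymbol\theta$ satisfy the continuity and estimability conditions (A) and (B) of Section 4. These allow nonregular and infinite dimensional models. The main result, Theorem 3, says that for any computable $\delta_n>0$, draws from the two posteriors can be coupled to lie within $\delta_n$ of each other with probability tending to 1. Moreover, when $\boldsymbol\theta\notin D$ the marginal densities satisfy
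$$\frac{f_U(X_n)}{\tau_n\,f_\Pi(X_n)}\to g(\boldsymbol\theta)\in(0,\infty)\qquad\text{in probability}.$$
The same $U$ serves for all $\Pi$, even though these may be mutually singular.

In regular parametric models it follows that the universal posterior is asymptotically normal, with the efficient centre and variance. The coverage of its credible intervals tends to the nominal level in Lebesgue measure, whichever machine defines $K$. If the parameter is drawn from a smooth computable submodel of dimension $k$, the posterior is that of a statistician who was told the submodel, and the penalty $\frac k2\log n$ appears in the marginal density (Theorem 4). Yet the posterior probability of a true hypothesis such as $\theta_2=0$, with $\theta_1$ free, converges to a limit strictly between 0 and 1 (Theorem 6).

There are two restrictions. First, the convergence is in probability over both parameter and data. This is unavoidable: on the line, (1) fails for $U$ at almost every fixed $\theta$, although the number of failing scales grows more slowly than any computable rate (Theorem 5). Second, the atoms must be effectively listed. The prior on all computable reals discussed by Hutter (2007) is therefore not covered.

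Earlier statistical results on universal priors rest on domination, and give inequalities with machine-dependent constants. Examples are the error bounds of Solomonoff (1978) and Hutter (2007), and the bound of Troiani and Murfet (2026) relating Solomonoff's distribution to Bayesian marginal likelihood. Domination cannot give the present results: Section 6 exhibits a prior between $U$ and $2U$ that is not locally uniform in measure. The merging theorem of Blackwell and Dubins (1962) does not apply either, since $U$ and a nonatomic $\Pi$ give mutually singular laws to an infinite sample from an identifiable model.

The closest earlier result comes from computability theory. Barmpalias and Lewis-Pye (2017), sharpening Kučera and Slaman (2001), proved that the errors in increasing computable approximations to two Martin-Löf random numbers have a limiting ratio; see also Miller (2017) and Titov (2024). That theorem controls the mass of one fixed set. We need sets that shrink with the sample size, and Lemma 1 supplies the required uniform version.

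## 2. The tail of the universal weights.

An *order* is a computable, nondecreasing, unbounded function into the nonnegative integers. All the $m(i)$ are positive, because $m$ dominates $2^{-i}$. Listing the increments in the approximation of $m$ gives computable sequences of indices $i_t$ and positive rationals $w_t$ with
$$m(i)=\sum_{t:\,i_t=i}w_t .$$
We may assume $i_t\le t$, by cutting one increment of $m(1)$ into infinitely many pieces and using them as padding. Write
$$W(s,t)=\sum_{s<u\le t}w_u,\qquad T(s)=W(s,\infty).$$

The maximization over systems of intervals in the next proof is modelled on the upcrossing method of Bishop (1966).

**Lemma 1.** *Let $A(s,t)$, $0\le s\le t$, be real numbers computable from $s,t$, nondecreasing in $t$, with $A(s,s)=0$ and finite limits $A(s,\infty)$. Suppose that for each $s$ there is an $r>s$ with*
$$A(s,\infty)-A(s,r)>\beta\,T(r).\tag{2}$$
*Then $\liminf_s A(s,\infty)/T(s)\ge\beta$.*

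**Proof.** Suppose not. Decreasing $\beta$ slightly, we have rationals $0<\alpha<\beta$ such that (2) holds and $A(s,\infty)<\alpha T(s)$ for infinitely many $s$. Put $\gamma=\beta-\alpha$.

A *chain* of length $N\ge0$ is a list of integers $0\le s_1<r_1\le s_2<\dots\le s_N<r_N$. Its value at a time $t\ge r_N$, where $t=\infty$ is allowed, is
$$\sum_{j=1}^N\big[\alpha W(s_j,r_j)-A(s_j,r_j)-\gamma W(r_j,t)\big].$$
For finite $t$, let $V_t$ be the largest value at time $t$. Then $V_0=0$ and $V_t\ge0$. For each $t\ge1$, compute a chain whose value at $t$ exceeds $V_t-2^{-t}$, and let $N_t$ be its length.

Evaluate this chain at time $t-1$. If its last endpoint is $t$, first replace that endpoint by $t-1$, deleting the last interval if it becomes empty. The last term falls by at most $\alpha w_t$, and every other term rises by $\gamma w_t$. Hence
$$V_{t-1}\ge V_t-2^{-t}+[\gamma(N_t-1)-\alpha]\,w_t ,$$
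which is also true when $N_t=0$. Summation gives $\sum_tN_tw_t<\infty$. The weights $m'(i)=\sum_{t:\,i_t=i}N_tw_t$ are thus lower semicomputable and summable, so $m'\le Cm$. But $m'(i)\ge m(i)\min_{t\ge i}N_t$. Therefore $N_t$ does not tend to infinity.

Pass to a subsequence of times on which $N_t$ is constant, and each endpoint is either constant or tends to infinity. The constant endpoints form an initial segment. The intervals with both endpoints constant form a chain; let $v$ be its value at $\infty$. Terms with $s_j\to\infty$ are at most $\alpha T(s_j)\to0$. There are two cases.

(i) No interval has exactly one constant endpoint. Then $\limsup V_t\le v$ on the subsequence. Choose $s$ beyond the constant endpoints with $A(s,\infty)<\alpha T(s)$. Appending $(s,r)$ to the constant chain, with $r$ large, gives a chain whose value at $\infty$ exceeds $v$.

(ii) One interval has $s_j=s$ constant and $r_j\to\infty$. Then $\limsup V_t\le v+\alpha T(s)-A(s,\infty)$ on the subsequence. Append $(s,r)$ to the constant chain, with $r$ as in (2). The new chain has value at $\infty$ equal to
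$$v+\alpha T(s)-A(s,r)-\beta T(r)>v+\alpha T(s)-A(s,\infty).$$

In both cases a fixed chain has a value at $\infty$ exceeding the subsequential upper limit of $V_t$. This is impossible, because for all large $t$ that value is at most the value of the same chain at $t$, and so at most $V_t$. □

Part (a) of the next theorem, and the statement about $T(h(n))$, are instances of the Barmpalias–Lewis-Pye theorem.

**Theorem 1.** (a) *For every decidable set $S$ of indices, $\sum_{t>s,\ i_t\in S}w_t/T(s)$ converges as $s\to\infty$.*

(b) *$\tau_n/T(n)\to\kappa$ for some $\kappa\in(0,1]$. For every order $h$, $T(h(n))/T(n)\to1$ and $\tau_{h(n)}/\tau_n\to1$.*

(c) *If $\varepsilon_n$ is computable and decreases to $0$, then $\varepsilon_n/\tau_n\to0$.*

**Proof.** (a) Apply Lemma 1 to $A(s,t)=\sum_{s<u\le t,\ i_u\in S}w_u$. Condition (2) holds for every $\beta$ below the upper limit of the ratio.

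(b) Let $G(s)\ge s$ be computable. Lemma 1, with $A(s,t)=\sum_{G(s)<u\le t}w_u$ and any $\beta<1$, gives $T(G(s))/T(s)\to1$. Take $G(s)$ to exceed $s$, $h(s)$ and every $n$ with $h(n)\le s$. Then $\max(n,h(n))\le G(\min(n,h(n)))$, so $T(h(n))/T(n)\to1$.

Let $\kappa_j$ be the limit in (a) for $S=\{i>j\}$, and let $\kappa=\inf_j\kappa_j$. Since $i_t\le t$, we have $\limsup\tau_s/T(s)\le\kappa_j$ for each $j$. Lemma 1, with $A(s,t)=\sum_{u\le t,\ i_u>s}w_u$ and any $\beta<\kappa$, gives $\liminf\tau_s/T(s)\ge\kappa$. Finally $w_t\le Cm(t)$ by universality, so $\kappa>0$.

(c) Universality, applied to the weights $\sqrt{\varepsilon_{i-1}}-\sqrt{\varepsilon_i}$, gives $\sqrt{\varepsilon_n}\le C\tau_n$. □

In particular $m(n)/\sum_{i>n}m(i)\to0$. This is the condition on the denominator probabilities in Theorem 2 of Hartigan (1996), and it is the first sign that $U$ may be locally flat.

## 3. A density for the universal prior.

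A probability $\Lambda$ on $\Theta$ is *computable* if an algorithm, given $j$, produces a distribution on finitely many points of $D$, with rational masses, within Prokhorov distance $2^{-j}$ of $\Lambda$. The mass of any set defined by finitely many strict inequalities $\rho(\theta,q_i)<r$ or $\rho(\theta,q_i)>r$, with $r$ computable, can then be computed from below.

A *grid* for $\Lambda$ is a sequence of successively finer finite Borel partitions $\mathcal C_0=\{\Theta\},\mathcal C_1,\dots$, with effectively labelled cells, that has the following properties. Here $C_n(\theta)$ is the cell of $\mathcal C_n$ containing $\theta$.

1. The $\Lambda$-mass of each cell, and the label of $C_n(q_i)$, can be computed.
2. Every cell of positive mass meets $D$.
3. $\operatorname{diam}C_n(\theta)\to0$ for $\Lambda$-almost every $\theta$.

Dyadic intervals form a grid for the uniform distribution on $[0,1)$, with the rest of the line as one further cell. Let $b_n(\theta)$ be the distance from $\theta$ to the complement of $C_n(\theta)$. The following construction is essentially that of Hoyrup and Rojas (2009).

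**Lemma 2.** *Every computable $\Lambda$ has a grid in which each cell has the same mass as its interior, and for which, given $n$ and a rational $\eta>0$, one can compute an integer $l$ and a rational $\zeta>0$ with*
$$\Lambda\{\operatorname{diam}C_l(\theta)>\eta\}<\eta,\qquad \Lambda\{b_n(\theta)\le\zeta\}<\eta.\tag{3}$$

**Proof.** For each pair $(i,j)$, choose nondegenerate closed rational intervals $[2^{-j},2^{1-j}]\supset J_1\supset J_2\supset\cdots$, each in the interior of its predecessor. Require that $J_p$ have length less than $2^{-p}$, omit $\rho(q_i,q_p)$, and satisfy $\Lambda\{\rho(\theta,q_i)\in J_p\}<2^{-p}$. Such intervals exist, because only countably many spheres about $q_i$ have positive mass. They can be found by search, because each requirement can be confirmed in finite time when it holds.

Let $B_{ij}$ be the open ball about $q_i$ whose radius is the common point of the $J_p$. The radius is computable, and the bounding sphere is null and misses $D$. List these balls, and let $\mathcal C_n$ be generated by the first $n$ of them.

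Membership of $q_p$ in a ball is decidable. Each cell contains, and differs by a null set from, an open set defined by strict inequalities. The masses of the cells can be computed from below and add to 1, so they are computable. This proves properties 1 and 2.

For each $j$, the balls $B_{ij}$ cover $\Theta$ and have diameter at most $2^{2-j}$. This gives property 3, and a search for a finite subfamily of mass above $1-\eta$ gives $l$. Finally take $p$ with $n2^{-p}<\eta$. Let $\zeta$ be less than the distance from $J_{p+1}$ to the complement of $J_p$, for each of the first $n$ balls. Then $b_n(\theta)>\zeta$ outside $n$ shells, each of mass less than $2^{-p}$. □

For a set $S$ of indices, write $U^S=\sum_{i\in S}m(i)\delta_{q_i}$.

**Theorem 2.** *Fix a grid for $\Lambda$ and a decidable set $S$. There is a finite function $g^S$ such that*
$$\frac{U^S(C_n(\theta))}{\tau_n\,\Lambda(C_n(\theta))}\to g^S(\theta)\qquad\text{in $\Lambda$-measure on }\Theta\setminus D.\tag{4}$$
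*If every cell of positive mass contains some $q_i$ with $i\in S$, as it does when $S$ is the set of all indices, then for some $c>0$,*
$$U^S(C)\ge c\,\tau_n\Lambda(C)\qquad\text{for all $n$ and all }C\in\mathcal C_n,\tag{5}$$
*and so $g^S\ge c$ almost everywhere on $\Theta\setminus D$.*

**Proof.** Let $U_{s,t}=\sum_{s<u\le t,\ i_u\in S}w_u\delta_{q_{i_u}}$. With expectations taken under $\Lambda$, define
$$Z(s,n)=\frac{U_{s,\infty}(C_n(\theta))}{T(s)\,\Lambda(C_n(\theta))},\qquad H(s,n)=E\sqrt{Z(s,n)}.$$
For fixed $s$, $Z(s,n)$ is a nonnegative supermartingale in $n$ with mean at most 1. Hence $H(s,n)$ is nonincreasing in $n$.

By Theorem 1(a), applied to each cell, $Z(s,n)$ has a limit $Z(\infty,n)$ as $s\to\infty$. These limits again form a supermartingale, which converges almost surely to a finite $Z$. The square roots are bounded in $L^2$, so they converge in $L^1$, and
$$H(\infty,n)\downarrow H:=E\sqrt Z .$$

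We must show that $s$ and $n$ may tend to infinity together. Let $s(n)$ be any order, and let $h(s)$ be the largest $n$ with $s(n)\le s$, or $0$ if there is none. Put
$$A(s,t)=\sum_{C\in\mathcal C_{h(s)}}\big[W(s,t)\,U_{s,t}(C)\,\Lambda(C)\big]^{1/2}.$$
This is computable, nondecreasing in $t$ and zero at $t=s$, and $A(s,\infty)=T(s)H(s,h(s))$. The inequality $\sqrt{(x+x')(y+y')}\ge\sqrt{xy}+\sqrt{x'y'}$ gives, for $r>s$,
$$A(s,\infty)-A(s,r)\ge T(r)\,H(r,h(s)).$$
As $r\to\infty$, $H(r,h(s))\to H(\infty,h(s))\ge H$. So Lemma 1 applies for every $\beta<H$. Since $n\le h(s(n))$, it yields
$$\liminf_n H(s(n),n)\ge H.\tag{6}$$

For $j\le n$, write $Y=Z(s,j)$ and $Y'=Z(s,n)$. Then $E[Y'\mid\mathcal C_j]\le Y$, and $Y'=0$ where $Y=0$. With $0/0=0$,
$$E\,\frac{(\sqrt{Y'}-\sqrt Y)^2}{\sqrt Y}=E\Big[\frac{Y'}{\sqrt Y}-2\sqrt{Y'}+\sqrt Y\Big]\le2\,[H(s,j)-H(s,n)].$$
Since $E\sqrt Y\le1$, the Cauchy–Schwarz inequality bounds $(E|\sqrt{Y'}-\sqrt Y|)^2$ by the same quantity. Put $s=s(n)$ and use (6):
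$$\limsup_nE\big|\sqrt{Z(s(n),n)}-\sqrt Z\big|\le\sqrt{2[H(\infty,j)-H]}+E\big|\sqrt{Z(\infty,j)}-\sqrt Z\big|.$$
Letting $j\to\infty$ shows that
$$Z(s(n),n)\to Z\quad\text{in $\Lambda$-measure, for every order }s(n).\tag{7}$$

It remains to deal with $U_{0,s}$, which is carried by $q_1,\dots,q_s$. Let $B(s,n)=\bigcup_{i\le s}C_n(q_i)$. Its mass is computable, and by property 3 decreases to $\Lambda\{q_1,\dots,q_s\}$ as $n\to\infty$. Given $\eta>0$, fix a rational $p$ with $\Lambda(D)<p<\Lambda(D)+\eta$. Compute a strictly increasing sequence $n(s)$, with $n(0)=0$, such that $\Lambda(B(s,n(s)))<p$. Let $s(n)=\max\{s:n(s)\le n\}$. This is an order, and for large $n$,
$$\Lambda\big(B(s(n),n)\setminus D\big)\le p-\Lambda\{q_1,\dots,q_{s(n)}\}<\eta .$$
Outside $B(s(n),n)$, the ratio in (4) equals $Z(s(n),n)\,T(s(n))/\tau_n$. By (7) and Theorem 1(b), this tends in measure to $Z/\kappa$, which does not depend on $\eta$. Hence (4) holds with $g^S=Z/\kappa$.

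For (5), construct weights $m'$ as follows. For each $t\ge1$ and each $C'\in\mathcal C_t$ of positive mass, add $m(t)\Lambda(C')$ to the least $i\in S$ with $q_i\in C'$. These weights are lower semicomputable and summable, so $m\ge cm'$. They place at least $\sum_{t>n}m(t)\Lambda(C)$ in each $C\in\mathcal C_n$. □

Thus a purely atomic measure has, after division by the single sequence $\tau_n$, a positive density with respect to every nonatomic computable distribution, in the sense of convergence in measure.

## 4. Agreement with computable priors.

Let $X_n$ have distribution $P_{n,\theta}$, with a jointly measurable density $f(x\mid\theta)$ with respect to a $\sigma$-finite measure that may depend on $n$. For a finite measure $R$, write $f_R(x)=\int f(x\mid\theta)\,dR(\theta)$. Let $\|\cdot\|$ denote total variation. Given a prior $\Pi$, we make two assumptions. Neither requires the likelihood to be computable.

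**(A)** There are computable positive rationals $\delta_n$ such that, for $\Pi$-almost every $\theta$,
$$\sup_{\rho(\theta',\theta)\le\delta_n}\|P_{n,\theta'}-P_{n,\theta}\|\to0 .$$

**(B)** There are computable positive rationals $\varepsilon_n\downarrow0$, and estimators $\hat\theta_n$ that may be undefined on part of the sample space, such that
$$P_{n,\theta}\{\hat\theta_n\text{ is defined and }\rho(\hat\theta_n,\theta)>\varepsilon_n\}\le\varepsilon_n\qquad\text{for all }\theta\in\Theta,$$
and $P_{n,\theta}\{\hat\theta_n\text{ is defined}\}\to1$ for $\Pi$-almost every $\theta$.

**Theorem 3.** *Let the probability $\Pi$ be absolutely continuous with respect to a computable $\Lambda$, and assume* (A) *and* (B). *Let $\boldsymbol\theta\sim\Pi$ and $X_n\mid\boldsymbol\theta\sim P_{n,\boldsymbol\theta}$.*

(a) *For every computable sequence of positive rationals $\delta_n$, the posteriors $U(\cdot\mid X_n)$ and $\Pi(\cdot\mid X_n)$ have couplings under which the chance that the two draws are more than $\delta_n$ apart tends to $0$ in probability.*

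(b) *There is a function $g$ with $0<g<\infty$, not depending on the experiment, such that on the event $\{\boldsymbol\theta\notin D\}$,*
$$\frac{f_U(X_n)}{\tau_nf_\Pi(X_n)}\to g(\boldsymbol\theta)\qquad\text{in probability}.$$
*On $\{\boldsymbol\theta\in D\}$, $f_U(X_n)/f_\Pi(X_n)\to U\{\boldsymbol\theta\}/\Pi\{\boldsymbol\theta\}$ in probability.*

**Proof.** Condition (A) persists when $\delta_n$ is decreased, so we may use the same sequence in (A) and (a). Take the grid of Lemma 2. By (3), there are orders $j=j(n)\le n$ and $l=l(n)\ge n$ with
$$\Pi\{b_j(\theta)\le2\varepsilon_n\}\to0,\qquad\Pi\{\operatorname{diam}C_l(\theta)>\delta_n\}\to0.\tag{8}$$
For the first of these, compute $\zeta_j$ with $\Lambda\{b_j\le\zeta_j\}<1/j$, and let $j(n)$ be the largest $j\le n$ with $2\varepsilon_n\le\zeta_j$, or $0$ if there is none. For the second, use $\eta=\min(\delta_n,1/n)$ in (3). Absolute continuity carries both statements from $\Lambda$ to $\Pi$.

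Put $L_n(\theta)=U(C_n(\theta))/\Pi(C_n(\theta))$. The martingale $\Pi(C_n(\theta))/\Lambda(C_n(\theta))$ has a finite positive limit $\Pi$-almost surely. So Theorem 2 gives $L_n/\tau_n\to g\in(0,\infty)$ in $\Pi$-measure off $D$. At a point of $D$ with positive $\Pi$-mass, $L_n(\theta)\to U\{\theta\}/\Pi\{\theta\}$. By Theorem 1(b) and (c), in both cases
$$L_l/L_j\to1,\qquad\varepsilon_n/L_j\to0\qquad\text{in $\Pi$-measure}.\tag{9}$$

We compare both priors with the intermediate probability
$$Q=\sum_{C\in\mathcal C_j:\ \Pi(C)>0}\Pi(C)\,U(\cdot\mid C).$$

First compare $Q$ with $\Pi$. The ratio of their masses on $C_l(\theta)$ is $L_l/L_j$. Their total variation distance on $\mathcal C_l$ is therefore $\int(1-L_l/L_j)_+\,d\Pi$, which tends to 0 by (9). So we can draw $\boldsymbol\theta'\sim Q$ in the same cell of $\mathcal C_l$ as $\boldsymbol\theta$, with probability tending to 1. By (8), (A) and dominated convergence, $E\|P_{n,\boldsymbol\theta'}-P_{n,\boldsymbol\theta}\|\to0$. Hence the joint laws of the fine cell and the data, under $Q$ and under $\Pi$, are at total variation distance $o(1)$. Taking marginal and conditional distributions gives, in probability,
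$$\frac{f_Q(X_n)}{f_\Pi(X_n)}\to1,\qquad\sum_{C\in\mathcal C_l}|Q(C\mid X_n)-\Pi(C\mid X_n)|\to0.\tag{10}$$

Next compare $Q$ with $U$. Let $G_n$ be the set of data for which $\hat\theta_n$ is defined and $b_j(\hat\theta_n)>\varepsilon_n$, and put $\hat C=C_j(\hat\theta_n)$. By (B) and (8), with probability tending to 1, $X_n\in G_n$ and $\hat C=C_j(\boldsymbol\theta)$. For $R=U$ or $Q$, split $f_R=f_R^{\rm in}+f_R^{\rm out}$ into the integrals over $\hat C$ and its complement. On $G_n$, every point outside $\hat C$ is more than $\varepsilon_n$ from $\hat\theta_n$. Fubini's theorem and (B) give
$$E\Big[1_{G_n}(X_n)\frac{f_R^{\rm out}(X_n)}{f_\Pi(X_n)}\Big]\le\int_{G_n}f_R^{\rm out}\le\varepsilon_nR(\Theta).$$
Thus $f_R^{\rm out}/f_\Pi=O_p(\varepsilon_n)$, and $f_Q^{\rm in}/f_\Pi\to1$ by (10).

On $C_j(\boldsymbol\theta)$, the measure $U$ is exactly $L_j(\boldsymbol\theta)\,Q$. So $f_U^{\rm in}=L_j(\boldsymbol\theta)f_Q^{\rm in}$ with probability tending to 1, and by (9) $f_U^{\rm out}$ is negligible beside it. Therefore
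$$f_U(X_n)/f_\Pi(X_n)=L_{j(n)}(\boldsymbol\theta)\,(1+o_p(1)).\tag{11}$$
Since $\tau_{j(n)}/\tau_n\to1$, this proves (b).

The $U$- and $Q$-posteriors both give $\hat C$ probability $1-o_p(1)$, and they coincide when conditioned on $\hat C$. So the second statement of (10) holds with $U$ in place of $Q$. Couple the $U$- and $\Pi$-posteriors so that the draws share a cell of $\mathcal C_l$ with probability $1-o_p(1)$. By (8), the $\Pi$-posterior probability of the cells with diameter above $\delta_n$ has expectation $o(1)$. This proves (a). □

For an infinite dimensional example, observe $\theta_i+n^{-1/2}\xi_i$, $i\ge1$, with independent standard normal $\xi_i$. Let $\Theta=\{\sum i^2\theta_i^2\le1\}$ with the $\ell^2$ distance, and let $D$ consist of its finitely supported rational points. Condition (A) holds with $\delta_n=1/n$. The estimator that keeps the first $\lceil n^{1/3}\rceil$ observations and projects onto $\Theta$ has mean squared error $O(n^{-2/3})$ uniformly, so (B) holds with $\varepsilon_n$ of order $n^{-2/9}$. The single prior $U$ therefore reproduces, in the sense of (a), the posterior of every computable prior on this ellipsoid.

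## 5. Asymptotic normality in regular models.

Let $\Theta$ be open in $\mathbb R^d$, and let $q_i$ be an effective list of its rational points. Let $X_n=(Y_1,\dots,Y_n)$ be a sample of Euclidean observations with density $p_\theta$ and distribution function $F_\theta$. Call the model *regular* if at every $\theta$ it is differentiable in quadratic mean, with score $\dot\ell_\theta$ and nonsingular information $I_\theta$, and
$$\inf_{|\theta'-\theta|\ge\eta}\|F_{\theta'}-F_\theta\|_\infty>0\qquad\text{for every }\eta>0.\tag{12}$$

A *computable submodel* of dimension $k$, $1\le k\le d$, is a computable, continuously differentiable map $\psi:(0,1)^k\to\Theta$ that is a homeomorphism onto its image and whose derivative $\dot\psi$ has rank $k$ everywhere. At $\theta=\psi(v)$ put
$$J=\dot\psi^{\mathsf T}I_\theta\dot\psi,\qquad\Gamma=\dot\psi J^{-1}\dot\psi^{\mathsf T},\qquad\Delta_n=n^{-1/2}\sum_{i\le n}\dot\ell_\theta(Y_i).$$
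When $k=d$, $\Gamma=I_\theta^{-1}$.

We use the classical Bernstein–von Mises theorem in the following form [van der Vaart (1998), Theorem 10.1]. Suppose a model is differentiable in quadratic mean at the true value, with nonsingular information $J$ and normalized score sum $\Delta$. Suppose that uniformly consistent tests exist against the complement of each neighbourhood, and that the prior density is continuous and positive near the true value. Then the posterior of $\sqrt n$ times the deviation from the true value approaches $N(J^{-1}\Delta,J^{-1})$ in total variation, in probability.

**Theorem 4.** *Let the model be regular, let $\psi$ be a computable submodel of dimension $k$, and let $\boldsymbol\theta=\psi(\mathbf v)$ with $\mathbf v$ uniform on $(0,1)^k$. Let $\vartheta$ denote a draw from $U(\cdot\mid X_n)$. Then the Prokhorov distance between the posterior distribution of $\sqrt n(\vartheta-\boldsymbol\theta)$ and $N(\Gamma\Delta_n,\Gamma)$ tends to $0$ in probability. Also, for a finite function $c_\psi$,*
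$$\log f_U(X_n)=\log f(X_n\mid\boldsymbol\theta)+\tfrac12\Delta_n^{\mathsf T}\Gamma\Delta_n-\tfrac k2\log n+\log\tau_n+c_\psi(\boldsymbol\theta)+o_p(1).\tag{13}$$

**Proof.** The law $\Pi$ of $\boldsymbol\theta$ is computable, since $\psi$ has a computable modulus of continuity on each closed rational box inside $(0,1)^k$. The squared Hellinger distance between $p_{\theta'}$ and $p_\theta$ is $O(|\theta'-\theta|^2)$, so (A) holds with $\delta_n=1/n$.

For (B), differentiability in quadratic mean implies that, uniformly in $y$,
$$F_{\theta+u}(y)-F_\theta(y)=u^{\mathsf T}\int_{(-\infty,y]}\dot\ell_\theta\,p_\theta+o(|u|).$$
The supremum over $y$ of the absolute value of the linear term is a norm in $u$, because $I_\theta$ is nonsingular. With (12), this gives
$$\|F_{\theta'}-F_\theta\|_\infty\ge c_\theta\min(|\theta'-\theta|,1),\qquad c_\theta>0.$$
Let $\hat F_n$ be the empirical distribution function, and let $R_n$ be the open set $\{\theta':\|\hat F_n-F_{\theta'}\|_\infty<n^{-1/4}\}$. Since $E\|\hat F_n-F_\theta\|_\infty\le Cn^{-1/2}$ with $C$ free of $\theta$, the set $R_n$ misses $\theta$ with probability at most $Cn^{-1/4}$. When it contains $\theta$, its diameter is at most $4n^{-1/4}/c_\theta$ for large $n$. Define $\hat\theta_n$ to be the first $q_i$ in $R_n$, provided $R_n$ is nonempty and has diameter at most $n^{-1/5}$. Then (B) holds with $\varepsilon_n$ of order $n^{-1/5}$.

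The classical theorem applies to the submodel at each $v$, with tests supplied by $\hat F_n$ and (12). Thus the $\Pi$-posterior of $z=\sqrt n(v'-v)$ approaches $N(J^{-1}\dot\psi^{\mathsf T}\Delta_n,J^{-1})$ in total variation. The delta method gives the stated normal approximation for the $\Pi$-posterior. Theorem 3(a), with $\delta_n=1/n$, transfers it to $U$.

The $\Pi$-posterior density of $z$ is $n^{-k/2}f(X_n\mid\psi(v+z/\sqrt n))/f_\Pi(X_n)$. Evaluate it at an independent point $z$, uniform on the unit ball. Its ratio to the normal density tends to 1 in probability. By local asymptotic normality [van der Vaart (1998), Theorem 7.2], the log likelihood ratio at that point is $z^{\mathsf T}\dot\psi^{\mathsf T}\Delta_n-\frac12z^{\mathsf T}Jz+o_p(1)$. Solving for $f_\Pi$ gives
$$\frac{f_\Pi(X_n)}{f(X_n\mid\theta)}=\Big(\frac{2\pi}n\Big)^{k/2}(\det J)^{-1/2}\exp\big(\tfrac12\Delta_n^{\mathsf T}\Gamma\Delta_n+o_p(1)\big).$$
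Since $\Pi(D)=0$, Theorem 3(b) gives (13), with $c_\psi=\log g+\frac k2\log2\pi-\frac12\log\det J$. □

Take $k=d$ and cover $\Theta$ by countably many rational boxes. The conclusions then hold whenever $\boldsymbol\theta$ has a Lebesgue density, computable or not. The endpoints of an equal-tailed credible interval for a coordinate are within $o_p(n^{-1/2})$ of those of the efficient normal interval. Its coverage probability, regarded as a function of $\theta$, therefore tends to the nominal level in Lebesgue measure on bounded sets.

## 6. Local uniformity in measure but almost nowhere.

Now let $q_i$ list the rationals in $\Theta=\mathbb R$. Fix $R\ge1$ and $\eta>0$. Call the scale $j$ *bad* at $\theta$ if, for some $\sigma\in(2^{-j-1},2^{-j}]$ and some $-R\le a<b\le R$, the ratio in (1) for $U$ differs from $b-a$ by more than $\eta$.

**Theorem 5.** (a) *There is a function $g$ with $0<g<\infty$ such that, for all $a<b$, as $\sigma\to0$,*
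$$\frac{U(\theta+a\sigma,\ \theta+b\sigma]}{\sigma\,\tau_{\lceil1/\sigma\rceil}}\to(b-a)\,g(\theta)$$
*in Lebesgue measure on bounded sets. The same holds for open intervals, so* (1) *holds in measure.*

(b) *For almost every $\theta$, $U$ is not locally uniform at $\theta$.*

(c) *For almost every $\theta$, the number of bad scales $j\in\{1,\dots,N\}$ is $O(\log(1/\tau_N))$. This is $o(h(N))$ for every order $h$.*

**Proof.** (a) Apply Theorem 2 to the dyadic grid in each unit interval. Then $2^lU(C_l(\theta))/\tau_l\to g(\theta)$ in measure. Translation is continuous in measure, so the limit is the same for the cell $C_l(\theta+i2^{-l})$, for each fixed integer $i$. Fix $p\ge1$ and choose $l$ with $2^p\le\sigma2^l<2^{p+1}$. The interval in (a) lies between two unions of such cells, each containing $(b-a)\sigma2^l$ cells to within 2. Also $l\le\lceil1/\sigma\rceil\le2^l$ for small $\sigma$, so $\tau_l/\tau_{\lceil1/\sigma\rceil}\to1$ by Theorem 1(b). Let $\sigma\to0$ and then $p\to\infty$.

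(b) It is enough to treat $\theta$ uniform on $[0,1)$, since other unit intervals are the same. By universality, each point $i2^{-t}$ of this interval has mass at least $c\,m(t)2^{-t}$. Fix $M>7$. By Theorem 1(b), $\sup_{t>s}m(t)/\tau_s\to0$. So for large $s$ and every $t>s$, there is an integer $r_t\ge1$ with
$$2^{-r_t}\le Mm(t)/\tau_s<2^{1-r_t}.$$
Let $E_t$ be the event that the $t$th binary digit of $\theta$ is 1 and the next $r_t$ digits are 0. The probabilities of these events have a finite sum, which is at least $M/4$. Any two of the events are disjoint or independent. By Chebyshev's inequality, at least one occurs with probability at least $1-4/M$.

On $E_t$, put $\sigma=2^{-t-r_t}\le2^{-s}$. The interval $[\theta-\sigma,\theta+\sigma]$ contains an atom of mass at least $c\sigma\tau_s/M$. The measure $\sum_{i>s}m(i)\delta_{q_i}$ has total mass $\tau_s$. By the Hardy–Littlewood maximal inequality, except with probability $3/M$, it gives every interval centred at $\theta$ at most $M\tau_s$ times its length. Except with probability $2s2^{-s}$, none of $q_1,\dots,q_s$ is within $2^{-s}$ of $\theta$.

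Thus, with probability at least $1-7/M-2s2^{-s}$, one atom carries a fraction at least $c/(2M^2)$ of $U[\theta-\sigma,\theta+\sigma]$ for some $\sigma\le2^{-s}$. With probability at least $1-7/M$, this happens for infinitely many $s$. But (1) forces the largest such fraction to tend to 0, as is seen by covering $[-1,1]$ with short intervals. Let $M\to\infty$.

(c) We use the Hellinger supermartingale of Vovk (1987); see also Hutter and Muchnik (2007). Consider the dyadic grid, with $\theta$ uniform on one of its unit intervals. Put $L_n=2^nU(C_n(\theta))$, so that $L_n\ge c\tau_n$ by (5). Fix $p$, and for $n\ge1$ define $e_n\ge0$ by
$$1-e_n=E\big[\sqrt{L_{n+p}/L_n}\,\big|\,\mathcal C_n\big].$$
The right side is the Hellinger affinity between $U(\cdot\mid C_n(\theta))$ and the uniform distribution on the $2^p$ subcells. For each $r=1,\dots,p$, the sequence
$$\sqrt{L_{r+np}}\ \exp\Big(\sum_{0\le i<n}e_{r+ip}\Big)$$
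is a nonnegative supermartingale, and so is almost surely bounded. Hence $\sum_{n\le N}e_n=O(\log(1/\tau_N))$ almost surely. The same argument applies to the dyadic grid translated by $1/3$.

At level $n$, the endpoints of the two grids are at least $2^{-n}/3$ apart. Fix an integer $u$ with $2^u>6R$, and let $j>u$. For $\sigma\in(2^{-j-1},2^{-j}]$, the window $[\theta-R\sigma,\theta+R\sigma]$ lies inside $C_{j-u}(\theta)$ for one of the grids, and $\sigma$ is at least $2^{-u-1}$ times the length of that cell. If $p$ is large and $e_{j-u}$ is small, the conditional distribution function of $U$ on the cell is uniformly close to linear, and $j$ is not bad. The thresholds depend only on $R$ and $\eta$. So each bad scale contributes a fixed positive amount to one of the two sums.

Finally, Theorem 1(c) gives $1/\tau_N\le 1+h(N)$ for large $N$, which proves the last claim. □

By (b) and Theorem 1 of Hartigan (1996), the universal posterior in the normal location model fails to be asymptotically $N(X,\sigma^2)$, as $\sigma\to0$, at almost every fixed $\theta$. So convergence in measure cannot be improved to convergence almost everywhere.

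Nor does (a) follow from the size of the weights alone. Choose $n_1<n_2<\cdots$ with $\tau_{n_{j+1}}/\tau_{n_j}\to0$. For $n_j<i\le n_{j+1}$, double $m(i)$ if $q_i$ lies in the right half of its dyadic interval of length $2^{-n_j}$. This gives a prior $U^*$ with $U\le U^*\le2U$.

For $\theta$ uniform on $[0,1)$, the cell $C_{n_j}(\theta)$ contains none of $q_1,\dots,q_{n_j}$ with probability tending to 1. The atoms with $i>n_{j+1}$ give it expected mass at most $2^{-n_j}\tau_{n_{j+1}}$, which is negligible by (5). Since $U$ asymptotically divides the cell equally between its halves, $U^*$ divides it in the ratio $1:2$. So $U^*$ is not locally uniform in measure.

## 7. Model selection.

For locally uniform, tail-bounded priors, Hartigan (1996) obtained the formula of Schwarz (1978) with error $o_p(\log n)$. Formula (13) identifies the error for a universal prior, in measure, up to $o_p(1)$. Its only divergent part is $\log\tau_n$, which is the same for all submodels and is $o(h(n))$ for every order $h$. The penalty $\frac k2\log n$ involves the dimension of the submodel from which the parameter was drawn, although no list of submodels was given.

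One might expect the posterior probability of a true submodel to tend to 1. It does not.

**Theorem 6.** *Let $\Pi$ be computable and nonatomic, assume* (A) *and* (B), *and let $\boldsymbol\theta\sim\Pi$. Let $\Theta_0$ be a Borel set for which $S=\{i:q_i\in\Theta_0\}$ is decidable. Suppose that the support of $\Pi$ lies in the closure of $D\cap\Theta_0$, and also in the closure of $D\setminus\Theta_0$. Then there is a function $\pi_0$, with $0<\pi_0<1$, such that*
$$U(\Theta_0\mid X_n)\to\pi_0(\boldsymbol\theta)\qquad\text{in probability}.$$

**Proof.** Take the grid of Lemma 2 for $\Lambda=\Pi$. The interior of a cell of positive mass meets the support, so it contains atoms with indices in $S$ and in $S^c$. By Theorem 2, $g^S$ and $g^{S^c}$ are finite and positive.

The prior $U'=U+U^S$ is also universal. The order $j(n)$ in the proof of Theorem 3 does not depend on the weights, so (11) applies to both $U$ and $U'$. Dividing one relation by the other,
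$$U(\Theta_0\mid X_n)=\frac{f_{U'}(X_n)}{f_U(X_n)}-1=\frac{U^S(C_{j(n)}(\boldsymbol\theta))}{U(C_{j(n)}(\boldsymbol\theta))}+o_p(1).$$
By (4), this tends in probability to $g^S/(g^S+g^{S^c})$, evaluated at $\boldsymbol\theta$. □

For example, sample from $N(\theta,I)$ in the plane, with $\Theta_0=\{\theta_2=0\}$ and $\boldsymbol\theta$ uniform on a rational segment of that axis. By Theorem 3, the posterior probability that $|\theta_2|\le\delta_n$ tends to 1 in probability, for every computable sequence of positive rationals $\delta_n$. By Theorem 6, the posterior probability that $\theta_2$ is exactly 0 converges to a limit strictly between 0 and 1. A universal prior therefore learns the smaller model to every computable accuracy, while its odds on the exact hypothesis stay bounded in probability.
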